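# Testing Termination of General Logic Programs with Short Ancestor Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic termination tests for general logic programs compare each selected subgoal with all of its ancestors and stop at a long enough chain of loop goals. We ask how far the ancestor lists can be shortened if a dropped ancestor cannot be recovered and the test must still halt on every non-floundering query.

(1) No deterministic rule for dropping ancestors succeeds if its running time and its list length are bounded by Hardy functions of index below $\omega^{\omega^{\omega^\omega}}$. Here list length is measured against the size of the program and query, and the rule may read both the program and the whole derivation. For binary programs the same holds with multiply recursive bounds.

(2) These thresholds are exact in the following sense. Once the number of symbols and the depth bound are fixed, a deterministic rule within the same time bounds needs only one ancestor per subgoal.

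(3) With coin tosses, one ancestor per subgoal suffices for all programs, and the rule takes polylogarithmic time per step. The resulting test halts with probability 1 and introduces no new false alarms.

## 1 Introduction

Shen, Yuan and You [1] test termination of a logic program by running it on a concrete query. Every subgoal carries a list of its ancestors, and the run is stopped when a chain of ancestors looks like the start of an infinite derivation. In [1] the links of the chain are *expanded variants*. Later work replaced them by the more general *loop goals* [2], on which the termination predictor of Shen, De Schreye and Voets [3] is based.

All these tests keep every ancestor. If one only wants to detect exact repetition in the iteration of a function, this is unnecessary: Brent's algorithm [5] stores one earlier state and replaces it from time to time. Related techniques have been applied to Prolog [6, 7]. It is natural to ask whether the dynamic termination test can be improved in the same way.

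We show that the answer depends on whether the test may toss coins. Call a rule for choosing the retained ancestors a *policy*. The results, all for tests based on loop goals, are as follows.

1. A deterministic policy with bounded lists misses some infinite derivation, unless its running time or its list bound outgrows every Hardy function of index below $\omega^{\omega^{\omega^\omega}}$. For binary programs the corresponding ordinal is $\omega^{\omega^\omega}$. A random seed of similarly bounded length does not help.
2. For a fixed number of symbols and a fixed depth bound, there are deterministic policies within these time bounds that keep one ancestor per subgoal and always make the test halt.
3. A randomized policy keeps one ancestor per subgoal and makes the test halt with probability 1 on every non-floundering input. At step $t$ it makes one comparison and uses $O(\log t)$ bits of bookkeeping. It never reads the program.

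The lower bounds use a program that works out which of its own subgoals the policy has retained and then avoids them. The difficulty is that this computation must not itself produce a loop goal that the policy can see. The randomized policy replaces the stored ancestor with probabilities whose sum diverges, although the unsuitable ancestors have total probability mass below 1 at every moment.

Section 2 defines policies. Section 3 proves the lower bounds, and Section 4 gives the policies that keep one ancestor. Section 5 discusses related work, and Section 6 concludes.

### 1.1 Preliminary

An *input* is a general logic program $P$ with a non-floundering atomic query $Q$. Its *size* is its written length. A program is *binary* if it is positive and each clause has at most one body atom.

We use the generalized SLDNF-trees of [1, 2] with the depth-first, left-most strategy. A selected ground literal $\neg A$ opens a subsidiary tree for $\leftarrow A$, which is built up to its first success. A *derivation* is a path $N_0\Rightarrow N_1\Rightarrow\cdots$ from the root, and it may enter subsidiary trees. The *time* of $N_t$ is $t$. The input is *terminating* if the tree is finite.

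A *call* is a node $N$ whose selected subgoal is an atom, written $A_N$. When $N$ is resolved with a clause, $N$ becomes the *parent* of the body literals. The root of a subsidiary tree for $\neg A$ has the same parent as $\neg A$. The *ancestors* of a call are its parent, the parent of its parent, and so on. Every infinite derivation contains a *spine*: an infinite sequence of calls, starting at the root, each the parent of the next. This follows from [2, Lemma 3.8].

One derivation step enlarges a goal at most exponentially. We can therefore fix a nondecreasing primitive recursive function $b$ such that, for an input of size $n$, a derivation up to time $t$ has written length at most $b(n+t)$.

For words, $u\sqsubseteq v$ means that $u$ is a subsequence of $v$. Higman's lemma [4] says that every infinite sequence of words over a finite alphabet has terms $u_i\sqsubseteq u_j$ with $i<j$.

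**Definition 1.1 ([2]).** The *symbol string* of an atom lists its symbols from left to right, with all variables replaced by one special letter. We write $A\sqsubseteq B$ if the symbol string of $A$ is a subsequence of that of $B$. A call $N$ is a *loop goal* of an ancestor $M$ if $A_M\sqsubseteq A_N$.

Predicate symbols are distinct from function symbols, so related atoms have the same predicate. If $B$ is an expanded variant of $A$, then $A\sqsubseteq B$. Our lower bounds therefore also cover expanded variants. Our upper bounds are claimed only for loop goals, because they use Higman's lemma.

For ordinals below $\varepsilon_0$, written in Cantor normal form, put $0[n]=0$ and

$$(\gamma+1)[n]=\gamma,\qquad(\gamma+\omega^{\beta+1})[n]=\gamma+\omega^\beta(n+1),\qquad(\gamma+\omega^\lambda)[n]=\gamma+\omega^{\lambda[n]}$$

for limit $\lambda$. The *Hardy functions* are given by

$$H_0(n)=n,\qquad H_\alpha(n)=H_{\alpha[n]}(n+1)\quad(\alpha>0).$$

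The *coefficients* of an ordinal are those of its normal form and, recursively, those of its exponents.

**Definition 1.2.** Let $\omega_3=\omega^{\omega^\omega}$ and $\omega_4=\omega^{\omega_3}$. For $j\in\{3,4\}$, let $\mathcal H_j$ be the class of functions eventually bounded by some $H_\alpha$ with $\alpha<\omega_j$.

The class $\mathcal H_3$ consists of the functions with a multiply recursive bound [10]. In particular, it contains Ackermann's function. We use two standard facts [10, 11, 12].

* **(H1)** Each $H_\alpha$ is nondecreasing, and $H_\alpha(n)\ge n$. The function $H_{\omega^\alpha m}$ is the $m$-th iterate of $H_{\omega^\alpha}$. If $\alpha<\beta$, then eventually $H_\alpha\le H_\beta$. Each $\mathcal H_j$ contains the primitive recursive functions and is closed under sums, products and composition. Each member is bounded by a nondecreasing member whose computation time is in $\mathcal H_j$.
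* **(H2)** Fix $\alpha<\omega_j$ and a primitive recursive function $g$. Consider sequences $\alpha>\alpha_0>\alpha_1>\cdots$ in which the coefficients of $\alpha_t$ are at most $g(n+t)$. Their maximal length, as a function of $n$, is in $\mathcal H_j$.

## 2 Short Ancestor Lists

In [1] a call hands down its entire ancestor list, extended by itself. We allow it to hand down a part of that list.

**Definition 2.1.** A *policy* chooses, at each call $N$, a list

$$Out(N)\subseteq In(N)\cup\{N\}.$$

Here $In(N)$ is empty at the root and otherwise equals $Out(M)$, where $M$ is the parent of $N$. The policy has *width* $k$ if $|Out(N)|\le k(n)$ on all inputs of size $n$.

A *deterministic* policy is a Turing machine that computes $Out(N)$ from $P$, $Q$, the derivation leading to $N$, and $In(N)$. Its running time is measured against the total length of these arguments.

Thus a deterministic policy may consult the whole history when making its choice. It may not put a dropped ancestor back on the list.

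**Definition 2.2.** A call $M$ *hits* $N$ if $M\in In(N)$ and $A_M\sqsubseteq A_N$. The *count* of $N$ is 0 if nothing hits it. Otherwise it is one more than the largest count of a call that hits it.

The *test* with depth bound $d\ge1$ builds the tree depth-first. It stops with an *alarm* at a call of count $d$, and it returns *Yes* if it finishes the tree. A policy is *complete* for $d$ if the test halts on every input.

The *full* policy drops nothing. It gives the test of [1] with loop goals as links and without the side conditions on sizes and clauses. We return to those conditions at the end of Section 4.

For every policy, *Yes* is correct. Also, if a policy raises an alarm, the full policy raises one no later. Shortening the lists therefore puts only halting at risk.

The tree is finitely branching. If it is infinite, König's lemma shows that an uninterrupted search visits all nodes of some infinite derivation. Under the full policy, Higman's lemma allows only finitely many calls of each count on its spine. Hence the full policy is complete.

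**Example 2.1.** Brent's policy keeps one call and replaces it at times $0,1,3,7,\dots$. Consider the query $p(a,b,nil,nil)$ and the program

$$\begin{aligned}
p(X,Y,C,s(T))&\leftarrow p(X,Y,s(C),T).\\
p(X,Y,C,nil)&\leftarrow p(Y,X,s(C),s(C)).
\end{aligned}$$

Between two replacements the last argument shrinks. At the next replacement the first two arguments have changed places. So Brent's policy never has a hit, although the call at time 3 is a loop goal of the root.

## 3 Lower Bounds for Deterministic Policies

Example 2.1 is tailored to one schedule. The next two theorems defeat every deterministic policy within the stated bounds. They exclude even a single hit, so they apply to every depth bound.

**Theorem 3.1.** *Let $\pi$ be a deterministic policy whose running time and width are in $\mathcal H_4$. There is a positive program with a ground query whose tree is a single infinite derivation on which $\pi$ has no hit.*

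**Theorem 3.2.** *If the running time and width of $\pi$ are in $\mathcal H_3$, the program can be chosen binary, with one predicate, one constant and otherwise only unary function symbols, and with all goals ground.*

The proofs need some conventions and two lemmas.

*Words.* We identify a word $a_1\cdots a_m$ with the term $a_1(\cdots a_m(nil)\cdots)$, and a number $n$ with the word $s^n$.

*Machines.* We use deterministic two-stack machines, which simulate Turing machines with polynomial overhead. An instruction has the form

$$(q,\ell,r)\to(q',\ell',r').$$

Here $\ell$ is $nil$ or $a(L)$, and $r$ is $nil$ or $a'(R)$, for letters $a,a'$ and variables $L,R$. The terms $\ell',r'$ describe the new stacks. States are one-letter words. A machine starts in state $q_0$ and halts in state $q_h$ with its output on the second stack.

*Colours.* For a number $\kappa$, the *colours* are the $\kappa+1$ words $0^i1^{\kappa-i}$. No colour is a subsequence of another. The extra letter $\bot$ occurs in no colour.

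*Program texts.* Let $P_x$ be the program encoded by the binary word $x$. We use an ordinary encoding that permits padding, so every program has arbitrarily long codes.

**Lemma 3.3.** *Suppose $u_0\diamond u_1\diamond\cdots\diamond u_m\sqsubseteq v_0\diamond v_1\diamond\cdots\diamond v_m$, where the letter $\diamond$ occurs in no $u_i$ or $v_i$. Then $u_i\sqsubseteq v_i$ for all $i$.*

**Proof.** Both words contain $\diamond$ exactly $m$ times. An embedding must therefore match these occurrences in order. ∎

Taking $\diamond=nil$, we see that atoms whose arguments are words can be related only argument by argument. The same holds if both atoms have a variable as an additional last argument.

The next lemma uses the differential coding of ordinals known from lossy channel systems [13].

**Lemma 3.4.** *Fix $l\ge1$. The ordinals $\alpha<\omega^{\omega^l}$ have codes $\hat\alpha$ over $l+1$ letters, with only $\hat0$ empty, such that:*

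1. *$\hat\alpha\sqsubseteq\hat\beta$ implies $\alpha\le\beta$.*
2. *The code of $\alpha[n]$ is computable in time polynomial in $|\hat\alpha|+n$.*
3. *If the coefficients of $\alpha$ are at most $c$, then $|\hat\alpha|\le(l+1)(c+1)^{l+1}$, and the coefficients of $\alpha[n]$ are at most $\max(c,n+1)$.*

**Proof.** Use the letters $a_0,\dots,a_{l-1},\#$. For a word $u$, let $e(u)$ be the ordinal sum, from left to right, of $\omega^i$ for each occurrence of a letter $a_i$. Let $val(w)$ be the natural sum of $\omega^{e(u)}$ over all prefixes $u\#$ of $w$. Both kinds of sum are weakly monotone in each argument. Hence inserting a letter cannot decrease $val$.

Write $\alpha=\omega^{\beta_m}+\cdots+\omega^{\beta_1}$ with $\beta_1\le\cdots\le\beta_m$, and put $\beta_0=0$. Let $y_j$ spell out the normal form of the unique $\delta_j$ with $\beta_{j-1}+\delta_j=\beta_j$. This is a final part of the normal form of $\beta_j$. Put

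$$\hat\alpha=y_1\#\cdots y_m\#.$$

Then $val(\hat\alpha)=\alpha$, which proves 1. Decoding, applying the definition of $\alpha[n]$ and encoding again proves 2.

For 3, there are at most $(c+1)^l$ distinct exponents. Each contributes at most $lc$ letters $a_i$ and at most $c$ letters $\#$. The bound on the coefficients of $\alpha[n]$ follows from its definition. ∎

In both proofs below, $k$ is a width bound for $\pi$. By (H1), we may assume that its computation time is in the relevant class.

**Proof of Theorem 3.1.** For a binary word $x$, let $Q_x=loop(\bot,x,s^{|x|})$. Use colours of length $\kappa=k(n)$, where $n$ is the size of $(P_x,Q_x)$.

*Predicting the policy.* Define a machine $J$ with input $s^ix$. It follows the derivation of $P_x$ from $Q_x$, always using the first applicable clause, up to call number $i$ of the predicate $loop$. The root is number 0. Call this node $M_i$ and its time $t_i$. By running $\pi$ along the derivation, $J$ computes $Out(M_i)$. It outputs a colour that is not the first argument of any atom in this list. Such a colour exists because the list has at most $\kappa$ entries.

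Whenever $M_i$ exists, $J$ takes at most $f(|x|+t_i)$ steps. By (H1), $f$ can be chosen nondecreasing, in $\mathcal H_4$, and depending only on $\pi$ and $k$.

*A long timer.* Define

$$G_0(n)=n+1,\qquad G_\alpha(n)=G_{\alpha[n]}^{\,n+1}(n+1)\quad(\alpha>0),$$

where the superscript denotes iteration. By (H1), $H_{\omega^\alpha}(n)\le H_{\omega^{\alpha[n]}}^{\,n+1}(n+1)$ for both successor and limit $\alpha$. Induction gives $H_{\omega^\alpha}\le G_\alpha$. We may therefore fix $l$ and $\alpha<\omega^{\omega^l}$ such that

$$G_\alpha(n)\ge f\big(n+2^{2^n}\big)\quad\text{for all large }n.\tag{1}$$

Let $S$ be a polynomial-time machine that computes the code of $\beta[n]$ from the stacks $\hat\beta$ and $s^n$. Fix $c$ so that $S$ takes at most $c+2^{|\hat\beta|}+2^n$ steps.

*The program.* Let $P$ contain the following clauses, where $a$ ranges over all letters:

$$\begin{aligned}
&loop(C,I,X)\leftarrow g(\hat\alpha,X,Y),\ run_J(q_0,nil,I,Y,C'),\ loop(C',s(I),Y).\\[2pt]
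&g(nil,X,s(X)).\\
&g(a(W),X,Y)\leftarrow step(a(W),X,V),\ it(V,s(X),s(X),Y).\\[2pt]
&it(V,nil,X,X).\\
&it(V,s(I),X,Y)\leftarrow g(V,X,Z),\ it(V,I,Z,Y).\\[2pt]
&step(W,X,V)\leftarrow exp(W,s^c,T),\ exp(X,T,T'),\ run_S(q_0,W,X,T',V).\\[2pt]
&exp(nil,T,s(T)).\\
&exp(a(W),T,Y)\leftarrow exp(W,T,Z),\ exp(W,Z,Y).
\end{aligned}$$

For each $K\in\{J,S\}$, add the fact $run_K(q_h,L,R,T,R)$. For each instruction of $K$, add

$$run_K(q,\ell,r,s(T),Y)\leftarrow run_K(q',\ell',r',T,Y).$$

A call $exp(w,s^m,Y)$ returns the number $m+2^{|w|}$. Hence $step$ always gives $S$ enough time. By induction on $\beta$, the call $g(\hat\beta,s^n,Y)$ returns $G_\beta(n)$.

We also need the cost of $g(\hat\alpha,s^n,Y)$. Let $y=G_\alpha(n)$. Each call of $g$ adds one $s$ to the accumulated number, so there are exactly $y-n$ such calls. There are at most twice as many calls of $it$. By Lemma 3.4(3), all ordinal codes that occur have length polynomial in $y$. The evaluation therefore takes at most $2^{\mathrm{poly}(y)}$ steps, with a polynomial depending only on $P$.

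*The derivation is infinite.* Take a sufficiently long $x$ with $P_x=P$, and use the query $Q_x$. Put $n_0=|x|$ and $n_{i+1}=G_\alpha(n_i)$. We claim that $M_i$ exists, that its last two arguments are $s^ix$ and $s^{n_i}$, and that $t_i\le2^{2^{n_i}}$.

This holds for $i=0$. If it holds for $i$, then (1) shows that $J$ halts within $n_{i+1}$ steps. So the call of $run_J$ succeeds and $M_{i+1}$ is reached. Since $n_{i+1}>n_i\ge|x|$ and $x$ is long,

$$t_{i+1}\le2^{2^{n_i}}+2^{\mathrm{poly}(n_{i+1})}\le2^{2^{n_{i+1}}}.$$

Exactly one clause applies at each call. Thus the tree is a single infinite derivation.

*There is no hit.* At every call of an auxiliary predicate, the last argument is an unbound variable and the others are words. So Lemma 3.3 applies. Compare such a call with an ancestor that has the same predicate.

* For $run_K$, the timer has become shorter.
* For $exp$, the first argument has become shorter.
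* For $g$, the first argument codes a smaller ordinal.
* For $it$, the first argument codes a smaller ordinal or the second has become shorter.
* For $step$, there is no such ancestor.

By Lemmas 3.3 and 3.4(1), no auxiliary call is a loop goal of any ancestor.

Finally, $In(M_{i+1})=Out(M_i)$. The first argument of $M_{i+1}$ is the colour chosen by $J$. Every atom in that list has as its first argument either $\bot$ or a different colour. So nothing hits $M_{i+1}$. ∎

A binary program cannot hide the prediction in a subcomputation, since every step becomes an ancestor of all later steps. Its knowledge of the policy is always out of date. We bridge the delay with two overlapping ordinal countdowns.

**Proof of Theorem 3.2.** Put $m=2^{|x|}$ and

$$Q_x=p(q_0,nil,x,x,s^m,s^m,\bot\bot).$$

The arguments are a state, two stacks, a saved input, a clock, a timer and a *display*. As before, colours have length $k(n)$, where $n$ is the size of $(P_x,Q_x)$.

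*The program.* Let $E$ be a polynomial-time machine, to be specified below. The program $P$ has the following clauses, with one clause of the first kind for each instruction of $E$:

$$\begin{aligned}
p(q,\ell,r,I,C,s(T),W)&\leftarrow p(q',\ell',r',I,s(C),T,W).\\
p(q_h,L,R,I,C,s(T),W)&\leftarrow p(q_h,L,R,I,s(C),T,W).\\
p(q_h,L,R,I,C,nil,W)&\leftarrow p(q_0,nil,s(I),s(I),C,C,R).
\end{aligned}$$

Each use of the last clause starts a new *epoch*. Epoch $e\ge0$ begins at time $\tau_e=(2^e-1)m+e$, with input $s^ex$ and timer $2^em$.

If $x$ is long enough, $E$ finishes before the timer runs out in every epoch. The tree is then a single infinite ground derivation. Within an epoch the timer decreases and the display $w_e$ is constant. We have $w_0=\bot\bot$, and $w_{e+1}$ is the output of $E$ on $s^ex$.

*Predicting the policy.* On input $s^ex$, a machine $J$ follows the derivation of $P_x$ from $Q_x$ up to time $\tau_e$ and computes $In(N_{\tau_e})$. It outputs a colour that is not a prefix of any display in this list. Whenever that node exists, $J$ takes at most $f(|x|+e)$ steps, for a nondecreasing $f\in\mathcal H_3$. Neither $J$ nor $f$ depends on $E$.

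Put $\varphi(n)=n+f(n)$. Fix $l$ and $\alpha<\omega^{\omega^l}$ such that

$$H_\alpha(n)\ge\varphi(\varphi(n))\quad\text{for all large }n.\tag{2}$$

*The displays.* Group the epochs into *stages*. Put $e_0=0$ and $z_0=\bot$. Let $e_{r+1}-e_r\ge1$ be the running time of $J$ on $s^{e_r}x$, and let $z_{r+1}$ be its output. If $J$ does not halt, put $e_{r+1}=\infty$. Stage $r$ consists of the epochs $e_r\le e<e_{r+1}$.

Each stage starts a countdown:

$$\alpha_{r,e_r}=\alpha,\qquad\alpha_{r,e+1}=\alpha_{r,e}\big[\,|x|+e\,\big].$$

For an epoch $e\ge1$ in stage $r$, define

$$w_e=z_r\diamond u_0\diamond u_1,$$

where $\diamond$ is a new letter. The field $u_{r\bmod2}$ is the code of $\alpha_{r,e}$. The other field is the code of $\alpha_{r-1,e}$, or is empty if $r=0$.

To compute $w_e$, it suffices to simulate $J$ for $e$ steps in total and to advance two countdowns at most $e$ times each. By Lemma 3.4, this takes time polynomial in $|x|+e$, for every $x$. This defines $E$, and hence $P$.

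Now take a sufficiently long $x$ with $P_x=P$. The derivation is infinite, so every run of $J$ halts. Countdown $r$ first reaches zero when $|x|+e=H_\alpha(|x|+e_r)$. On the other hand,

$$|x|+e_{r+2}\le\varphi(\varphi(|x|+e_r)).$$

By (2), countdown $r$ decreases strictly throughout stages $r$ and $r+1$.

*There is no hit.* Suppose a call $M$ in epoch $e$ hits a call $N$ in epoch $e'\ge e$. By Lemma 3.3, each argument of $A_M$ is a subsequence of the corresponding argument of $A_N$. The timer excludes $e=e'$. The display $\bot\bot$ excludes $e=0$, because later displays contain at most one $\bot$. So $1\le e<e'$, and the three fields of $w_e$ embed in those of $w_{e'}$.

Let $r\le r'$ be the stages of the two epochs.

If $r'\le r+1$, the field $u_{r\bmod2}$ codes $\alpha_{r,e}$ at $M$ and the smaller ordinal $\alpha_{r,e'}$ at $N$. This contradicts Lemma 3.4(1).

If $r'\ge r+2$, then $M$ precedes the first call $N'$ of stage $r'-1$. A dropped ancestor never returns, so $M\in In(N')$. Hence $J$ chose $z_{r'}\ne z_r$. Then $z_r\not\sqsubseteq z_{r'}$, again a contradiction. ∎

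**Corollary 3.5.** *Let $\pi$ be a complete deterministic policy with running time in $\mathcal H_4$. For every $k\in\mathcal H_4$ there is a non-terminating input, of some size $n$, on which $\pi$ builds a list of more than $k(n)$ ancestors before its first hit.*

**Proof.** By (H1), assume that the computation time of $k$ is in $\mathcal H_4$. Modify $\pi$ to output the empty list whenever its output would be longer than $k(n)$. Apply Theorem 3.1 to the modified policy. The original policy has a hit on the resulting input, so the two policies must differ before that hit. ∎

**Corollary 3.6.** *Let $\pi_y$, for seeds $y\in\{0,1\}^*$, be policies with a common width bound in $\mathcal H_4$. Suppose one machine computes them, with $y$ as an extra argument and with running time in $\mathcal H_4$. For every $\rho\in\mathcal H_4$ there is a non-terminating input, of some size $n$, on which no $\pi_y$ with $|y|\le\rho(n)$ has a hit.*

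**Proof.** Again assume that the computation time of $\rho$ is in $\mathcal H_4$. Consider the policy that recomputes the lists of all these $\pi_y$ and hands down their union. By (H1), Theorem 3.1 applies to it. A hit for any of the $\pi_y$ would be a hit for the union. ∎

## 4 Testing Termination with One Ancestor

### 4.1 A Deterministic Policy

The number of symbols in the programs of Section 3 depends on the policy. The following result shows that it must, and that the classes $\mathcal H_3$ and $\mathcal H_4$ are the right ones.

**Theorem 4.1.** *For each depth bound $d$ there is a complete deterministic policy of width 1. For each fixed $\sigma$, its running time on inputs with at most $\sigma$ predicate, function and constant symbols is in $\mathcal H_4$. If the programs are also binary, it is in $\mathcal H_3$.*

**Proof.** The policy privately runs the test with full lists. If that test returns *Yes*, the tree is finite and the policy keeps nothing. Otherwise the test finds calls $M_0,\dots,M_d$, each hitting the next. The policy puts $Out(M_j)=\{M_j\}$ at these calls and $Out(N)=In(N)$ elsewhere. It then raises an alarm at $M_d$.

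The cost of the simulation is primitive recursive in the input size $n$ and the maximal length of a derivation with no alarm under the full policy. It remains to bound this length.

Let $\Sigma$ be the alphabet of symbol strings, so $|\Sigma|\le\sigma+1$. A *product* is a regular expression $F_1\cdots F_m$ whose factors have the form $\Delta^*$, with $\Delta\subseteq\Sigma$, or $(a+\varepsilon)$. Give these factors the weights $\omega^{|\Delta|}$ and 1 respectively. The weight of a product is the natural sum of the weights of its factors.

Suppose $w$ belongs to a product, say $w=w_1\cdots w_m$ with $w_i\in F_i$. If $v=v_1\cdots v_m$ with $v_i\in F_i$ and $w\not\sqsubseteq v$, then $w_i\not\sqsubseteq v_i$ for some $i$. All such $v$ are therefore covered by the following products, one for each nonempty $w_i$.

* If $F_i=(a+\varepsilon)$, delete it.
* If $F_i=\Delta^*$ and $w_i=a_1\cdots a_h$, replace it by
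$$(\Delta\setminus\{a_1\})^*(a_1+\varepsilon)\cdots(a_{h-1}+\varepsilon)(\Delta\setminus\{a_h\})^*.$$

The second case is justified by matching $w_i$ greedily in $v_i$. Every new product has smaller weight than the old one. We call this operation *splitting at $w$*.

Along a path of ancestors, maintain $d$ finite families of products, each initially $\{\Sigma^*\}$. Family $h$ is to cover every word that has no string of an earlier call of count $h$ on the path as a subsequence. At a call $N$ of count $h<d$, the string of $A_N$ is such a word. Split the first product of family $h$ that contains it. This preserves the covering property.

Let $R(N)$ be the natural sum of $\omega^{\text{weight}}$ over all products in all families after this operation. Then $R(N)<\omega^{\omega^{\sigma+2}}<\omega_3$, and $R$ decreases strictly from parent to child. At time $t$ its coefficients have a primitive recursive bound in $n+t$.

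For a binary program, each call is the parent of the next. So (H2) gives a length bound in $\mathcal H_3$.

For a general program, give a subgoal with parent $M$ the value $\omega^{R(M)}$ if it is positive, and $\omega^{R(M)}\cdot2$ if it is negative. The value of a goal other than the root is the natural sum of the values of its subgoals. Resolution replaces one summand by finitely many with a smaller exponent. Entering a subsidiary tree or removing a negative literal also lowers the value. All values are below $\omega^{\omega^{\omega^{\sigma+2}}}<\omega_4$, and their coefficients again have a primitive recursive bound. So (H2) gives a length bound in $\mathcal H_4$. ∎

### 4.2 A Randomized Policy

The preceding policy saves nothing, since it simulates the full test. Coin tosses remove the need for that simulation.

The randomized policy replaces its stored call whenever that call hits the current one. At certain *checkpoints* it may also replace it at random. We first define the probabilities. They depend only on the times $t_1<t_2<\cdots$ of earlier checkpoints.

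**Definition 4.1.** A *scenario* for $t_1<\cdots<t_i$ is a pair $(\nu,w)$ such that:

1. $1\le\nu\le i$;
2. $w$ is a partial map from the integers in $[t_\nu,t_i]$ to words over $\{1,\dots,\nu\}$, defined at least at $t_\nu,\dots,t_i$;
3. $|w(t)|\le b(2t)$ wherever $w$ is defined.

A *move* goes from $t$ to the least $t'>t$ with $w(t)\sqsubseteq w(t')$, if there is one. An index $j\in[\nu,i]$ is *slow* if fewer than $\nu$ successive moves are possible from $t_j$.

Put $\mu_0=0$ and define, for $i\ge1$,

$$p_i=\frac{1-\mu_{i-1}}2,\qquad\mu_i=\max_{(\nu,w)}\ \sum_{j\text{ slow}}p_j,$$

where the maximum is over the scenarios for $t_1,\dots,t_i$.

There are finitely many scenarios, so $p_{i+1}$ is a dyadic rational computable from $t_1,\dots,t_i$. Fix a Turing machine $U$ that reads this entire list and writes $p_{i+1}$ in binary. The algorithm postpones each checkpoint until running $U$ is cheap relative to the elapsed time.

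**Algorithm 4.1.** Testing termination with one ancestor per subgoal.

* Input: A program $P$, a non-floundering query $Q$ and a depth bound $d$.
* Output: *Yes* or an alarm.
* Method: Build the tree depth-first. Each call hands down one stored call, its count and a list of checkpoint times. The root hands down itself, count 0 and the list $(0)$. At any other call $N$, of time $t$, that receives $M$, $h$ and $(t_1,\dots,t_i)$, proceed as follows.
  1. Run $U$ on the list for $\lfloor\log_2t\rfloor$ steps. If it halts, append $t_{i+1}=t$ and toss a coin that shows heads with probability $p_{i+1}$.
  2. If $A_M\sqsubseteq A_N$, store $N$ with count $h+1$. If this count is $d$, stop with an alarm.
  3. If $A_M\not\sqsubseteq A_N$, store $N$ with count 0 if step 1 produced heads. Otherwise keep $M$ and $h$.

  Return *Yes* if the tree is finished.

**Theorem 4.2.** *For every input and every depth bound, Algorithm 4.1 halts with probability 1. If it returns Yes, the input is terminating. If it raises an alarm, so does the test with full lists. At a call of time $t$, apart from one comparison and storing at most one atom, it uses $O(\log t)$ bits and time polynomial in $\log t$.*

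The proof rests on the following lemma.

**Lemma 4.3.** *For every infinite sequence $t_1<t_2<\cdots$, we have $\mu_i<1$ and $0<p_i\le\frac12$ for all $i$, and $\sum_ip_i=\infty$.*

**Proof.** Assume $0\le\mu_i<1$, so that $0<p_{i+1}\le\frac12$. Take a scenario for $t_1,\dots,t_{i+1}$. If $\nu\le i$, restricting it to $[t_\nu,t_i]$ leaves every slow index $j\le i$ slow. If $\nu=i+1$, the only possible slow index is $i+1$. Hence

$$\mu_{i+1}\le\mu_i+p_{i+1}=\frac{1+\mu_i}2<1.$$

This proves the first two claims by induction.

Suppose that $\sum p_i<\infty$. Then $p_i\to0$, so $\mu_i\to1$. Choose for each $i$ a scenario $(\nu_i,w_i)$ attaining $\mu_i$. Since $\mu_i\le\sum_{j\ge\nu_i}p_j$, the numbers $\nu_i$ are bounded. Pass to a subsequence on which $\nu_i=\nu$ is constant.

At each $t$ there are finitely many possibilities for $w_i(t)$, including being undefined. A further subsequence therefore converges pointwise to a partial map $w$ on $[t_\nu,\infty)$. Define moves and slow indices for $w$ as before, and let $F$ be its set of slow indices.

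Consider the points of the domain of $w$ from which no move is possible. Among their words, none is a subsequence of a later one. By Higman's lemma, there are finitely many such points. From any point of the domain beyond them, moves continue forever. Hence $F$ is finite.

For $i\ge\nu$ at least as large as every member of $F$, all of $F$ is slow in the restriction of $w$ to $[t_\nu,t_i]$. Thus

$$\sum_{j\in F}p_j\le\mu_i<1.\tag{3}$$

If $j\ge\nu$ is not in $F$, the first $\nu$ moves from $t_j$ are determined by a finite part of $w$. So $j$ is not slow in $w_i$ for all sufficiently late $i$ in the subsequence. It follows that, for every $m$,

$$1=\lim_i\mu_i\le\sum_{j\in F}p_j+\sum_{j>m}p_j.$$

Letting $m\to\infty$ contradicts (3). ∎

**Proof of Theorem 4.2.** The algorithm is a test in the sense of Definition 2.2, which gives the claims about its answers.

The machine $U$ read all but the last checkpoint time within $\log_2t$ steps. So the list has $O(\log t)$ bits. Each probability that is used has at most $\log_2t$ bits, and the coin can be realized exactly with that many fair bits. The resource bounds follow.

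It remains to prove halting when the tree is infinite. Fix an infinite derivation all of whose nodes an uninterrupted search visits, and fix a spine of it. Since $U$ always halts, the spine has infinitely many checkpoints $t_1<t_2<\cdots$. Neither the spine nor its checkpoints depend on the coins. We may regard the coins as tossed independently in advance.

Let $n$ be the input size, and fix $\nu\ge\max(d,n+1)$. Then $t_\nu\ge n$, and the letters of the symbol strings can be renamed into $\{1,\dots,\nu\}$. Let $w(t)$ be the symbol string of the spine call of time $t$, if there is one. For every $i\ge\nu$, the restriction of $w$ to $[t_\nu,t_i]$ is a scenario.

By Lemma 4.3, the indices $j\ge\nu$ split into infinitely many consecutive finite blocks $B$, each with

$$2\le\sum_{j\in B}p_j\le\frac52.$$

Consider a block $B$ with last index $i$. Call $j\in B$ *fast* if it is not slow in the scenario ending at $t_i$. The slow indices have total weight at most $\mu_i<1$, so the fast ones have total weight greater than 1.

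Let $\mathcal E_B$ be the event that exactly one coin of $B$ shows heads and that its index $j$ is fast. On this event, unless the algorithm has already stopped, it stores the call of time $t_j$. From then through time $t_i$, the stored call on the spine changes exactly by moves. At least $\nu\ge d$ moves are available, so the algorithm raises an alarm.

Since $1-p\ge4^{-p}$ for $0\le p\le\frac12$,

$$\Pr(\mathcal E_B)=\sum_{j\text{ fast}}p_j\prod_{j'\in B\setminus\{j\}}(1-p_{j'})\ \ge\ 4^{-5/2}=\frac1{32}.$$

The events for different blocks are independent. With probability 1, at least one occurs. ∎

The alarm condition of [1, Definition 4.3] also asks that all links use the same set of clauses, and that the sizes be all equal or strictly increasing. These side conditions can be guaranteed too. For a program with $c$ clauses, put $m=2^{c+1}$ and run Algorithm 4.1 with depth bound $d^m$.

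To see this, consider the $d^m+1$ calls behind an alarm. Any two are related, since $\sqsubseteq$ is transitive. Classify each pair by the set of clauses used between them and by whether their sizes are equal. This gives at most $m$ classes. Label each call by the lengths of the longest chains ending there, one length for each class. Different calls have different labels, since a later call extends a chain of the earlier one in the class of their pair. So some label has an entry of at least $d$, which gives the required chain.

## 5 Related Work

### 5.1 Work on Loop Checking

The tests of [1, 3] and the characterization in [2] use full ancestor lists. Mogensen [19] compares the costs of several well-quasi-orders when each new term is checked against all earlier ones. Lohrey [20] shows that a single subsequence comparison is PSPACE-complete for grammar-compressed words. These results concern the cost of comparing, while ours concern which ancestors must be retained.

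Detection with few stored states is studied by Brent [5] and, for Prolog and related settings, by Van Gelder [6] and Skordev [7]. Fich [8] proves lower bounds for cycle detection. That work deals with periodic behaviour. Loop goals need not occur periodically, which Theorem 3.2 exploits even for the iteration of a function on ground atoms. We know of no earlier lower bound for this setting, and of no earlier loop-goal test that halts almost surely with lists of bounded length.

### 5.2 Work on Well-Quasi-Orders

Multiply recursive bounds for Higman's lemma are due to Cichoń and Tahhan Bittar [21] and to Schmitz and Schnoebelen [14]. Touzet [15] realizes such growth by rewriting systems, and Chambart and Schnoebelen [13] realize it by lossy channel systems. Those results determine how long a sequence can avoid all related pairs. Our derivations are infinite and contain infinitely many related pairs, and the task is to hide every one of them from a policy that knows the program.

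Several tools are borrowed. The choice of one among $\kappa+1$ colours is the familiar adversary argument for paging [18]. The splitting of products follows constructive proofs of Higman's lemma, in particular that of Murthy and Russell [17]. The extra exponential between $\omega_3$ and $\omega_4$ reflects Tait's relation between nested and unnested recursion [16].

Lemma 4.3 is in the spirit of Pták's lemma [9], which provides probability distributions giving small mass to every member of a compact family of finite sets. We use an online form, in which each weight is fixed before the time of its checkpoint is known.

## 6 Conclusions

The ancestor lists in the loop-goal test can be cut to one entry. With fresh coin tosses, this costs polylogarithmic time per step and preserves halting with probability 1. A deterministic policy that does the same for all inputs must have running time outside $\mathcal H_4$, or outside $\mathcal H_3$ if only binary programs are considered. For each fixed number of symbols and depth bound, these classes suffice.

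The resource counted here is the number of ancestors per subgoal. We make no claim about the total space used by the search. We also give no bound on when Algorithm 4.1 halts. Corollary 3.5, applied to the full policy, shows that no worst-case bound in $\mathcal H_4$ exists even with complete lists. It remains open how much later than the full test a randomized test with short lists must stop on natural classes of programs.
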